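\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\title{\LARGE\bf A Necessary and Sufficient Condition for Consensus of
Time-Varying Networked Systems with a Common Quadratic Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\maketitle

\begin{abstract}
We consider linear networks of vector-valued agents whose coupling is a
locally integrable function of time. We assume that a fixed consensus
function is conserved and that a fixed positive definite quadratic form of
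the disagreement does not increase. No dwell time, periodicity, finite set
of modes or persistent excitation is required. We construct a scalar function
of time and prove that consensus is reached if and only if its integral
diverges. For undirected networks, and more generally under a sector
condition, the construction uses only integrals of the coupling and linear
algebra. Otherwise the skew-symmetric part is first removed by a rotating
frame. The same integral gives, up to constants, the number of successive
intervals on which the disagreement is halved. When consensus fails, the
construction gives the asymptotic form of every solution. Finally, we show
that knowing the eigenvalues of the integrated coupling up to a bounded
factor suffices to decide consensus when the disagreement space has dimension
two, and does not suffice in any higher dimension.
\end{abstract}

\section{INTRODUCTION}

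Agreement among interacting agents is a basic task in formation control,
distributed estimation and the coordination of mobile robots. In these
applications the state of an agent is a vector. A link may transmit only some
directions of that vector, and both the directions and the strength of the
link change with time. One would like to tell from the coupling whether the
agents will agree.

For scalar weights and reciprocal links this question is well understood.
Average consensus under switching was studied in \cite{OM}. For undirected or
cut-balanced networks, consensus is decided by the graph of those links whose
weights have infinite integral (\cite{CZZ,HT}).

Vector states with matrix couplings were considered by Wang, Shi, Xiao and
Wang \cite{W}. Their Theorem 2.1 characterizes the constant matrices $A$ for
which $\dot x=Ax$ solves a consensus problem. For $\dot x=A(t)x$, their
Theorem 5.1 gives a sufficient condition. It requires finitely many modes,
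positive definite weights between all pairs of agents, and a common consensus
function whose blocks are positive definite and commute with the weights.
Semidefinite weights on a fixed graph were treated in \cite{Tr}. For
undirected switching networks with a dwell time, Pan et al.\ \cite{P1,P2}
obtained necessary conditions in terms of null spaces, and sufficient
conditions which assume a uniform contraction of transition matrices. They
also gave an exact criterion for periodic networks. For finitely many modes
with a common non-strict quadratic Lyapunov function, Balde and Jouan
\cite{BJ} gave geometric sufficient conditions, and an equivalent condition
stated through the limit of the transition matrix itself.

Already for two agents the problem contains the equation
$\dot y=-\phi(t)\phi(t)^Ty$ of adaptive identification. Its \emph{uniform}
asymptotic stability is characterized by persistent excitation \cite{MN}.
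Asymptotic stability without uniformity was studied in \cite{AS,BO,Pr}. In
particular, Barabanov and Ortega \cite{BO} found necessary conditions and a
sufficient condition, and showed that the latter is not necessary. For a
related planar equation, the damped oscillator, Hatvani, Krisztin and Totik
\cite{HKT} obtained an exact criterion in the form of a series. We know of no
earlier exact test on the coefficients that is valid in every dimension.

Here we give such a test. From the hypotheses of \cite[Theorem 5.1]{W} we
keep only two consequences, namely a common consensus function and a common
quadratic Lyapunov function, and we no longer require the latter to be
strict. For every locally integrable $A(t)$ with these properties we define a
dissipation matrix $L(t)\ge0$ and construct a piecewise constant unit vector
$V_1(t)$. We prove that consensus is reached if and only if
\[
\int_0^\infty V_1(t)^TL(t)V_1(t)\,dt=\infty .
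\]
For an undirected network, $L(t)$ is the block Laplacian restricted to the
disagreement space, and the integrand is a time-varying counterpart of the
algebraic connectivity.

Several ingredients are classical. Removing a dominant eigenvector is the
deflation of numerical linear algebra. Time is cut into intervals of equal
total damping as in \cite{HKT}. Frames are moved by direct rotations
\cite{DK}, a discrete form of Kato's adiabatic transport \cite{K1}. Two
evolutions are compared by variation of constants and the Cauchy--Schwarz
inequality, as in the theory of smooth perturbations \cite{K2}. The example
in Section 5 uses the geometric phase \cite{Be}. The new step is to show that
deflation preserves the contraction properties of a time-varying system
without any smoothness, slow variation or spectral gap.

The remaining sections are arranged in the following way. Section 2 states
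the assumptions and reduces the network to its disagreement dynamics.
Section 3 describes the deflation. Section 4 contains the criterion, the
rate, the asymptotic form of the solutions and the planar case. Section 5
shows the limits of eigenvalue conditions, and Section 6 concludes. The facts
on singular values that we use are collected in the Appendix.

\section{PRELIMINARIES}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm,
$N(X)$ for the null space, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the
singular values. The notation $H\ge0$ or $H>0$ includes symmetry. For $H\ge0$
and for a contraction $X$ (that is, $\|X\|\le1$), put
\[
|q|_H=(q^THq)^{1/2},\qquad D_X(q)=(|q|^2-|Xq|^2)^{1/2}.
\]

Consider $n$ agents with states $x_i\in\R^m$, governed by
\begin{equation}\label{net}
\dot x=A(t)x,\qquad x=[x_1^T,\dots,x_n^T]^T,\qquad t\ge0,
\end{equation}
where $A(t)=[A_{ij}(t)]$ is locally integrable. Conditions on $A(t)$ are
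understood for almost all $t$. Let $\chi(x)=Fx$ with $F\in\R^{m\times mn}$,
let $\one=[1,\dots,1]^T\in\R^n$, and put $\Pi=\one\otimes F$. System
(\ref{net}) \emph{solves the $\chi$-consensus problem} if
$x(t)\to\one\otimes\chi(x(0))$ for every $x(0)$. We assume that
\begin{enumerate}
\item[(A1)] $\Pi^2=\Pi$ and $A(t)\Pi=\Pi A(t)=0$;
\item[(A2)] there is a constant matrix $\Theta>0$ such that
$\delta^T\Theta A(t)\delta\le0$ for all $\delta\in N(F)$.
\end{enumerate}

Let $d=\dim N(F)$, which we suppose to be positive. Let the columns of
$E\in\R^{mn\times d}$ be a basis of $N(F)$ with $E^T\Theta E=I$. By (A1),
\[
x(t)=\Pi x(0)+E\xi(t),\qquad \dot\xi=B(t)\xi,\qquad B=E^T\Theta AE,
\]
and (A2) says that $B+B^T\le0$.

For $\kappa\ge1$, a square matrix $M$ is called \emph{$\kappa$-sectorial} if
$L=-(M+M^T)/2\ge0$ and
\begin{equation}\label{sector}
|p^TMq|\le\kappa\,|p|_L\,|q|_L\qquad\mbox{for all }p,q .
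\end{equation}
This property is preserved by congruence and, by the Cauchy--Schwarz
inequality, by nonnegative linear combinations.

Fix a constant $\kappa$ and a locally integrable skew-symmetric $K(t)$ such
that $B(t)-K(t)$ is $\kappa$-sectorial. This is always possible, since one
may take $K=(B-B^T)/2$ and $\kappa=1$. Let $Z(t)$ be the orthogonal matrix
with $\dot Z=KZ$ and $Z(0)=I$, and put $y=Z^T\xi$. Then
\begin{equation}\label{xy}
x(t)=\one\otimes\chi(x(0))+EZ(t)y(t),
\end{equation}
and
\begin{equation}\label{red}
\dot y=M(t)y,
\end{equation}
where $M=Z^T(B-K)Z$ is $\kappa$-sectorial. We call
\[
L(t)=-\tfrac12\big(M(t)+M(t)^T\big)
\]
the \emph{dissipation matrix}. The transition matrices $\Phi(t,s)$, $t\ge s$,
of (\ref{red}) are contractions. System (\ref{net}) solves the
$\chi$-consensus problem exactly when $\Phi(t,0)\to0$.

\begin{remark}\label{classes}
In the following cases (A1) and (A2) hold and one can take $K=0$, so that
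$Z=I$ and $L=-\frac12E^T(\Theta A+A^T\Theta)E$.
\begin{enumerate}
\item[1)] Undirected networks: $A_{ij}(t)=A_{ji}(t)\ge0$ for $i\ne j$ and
$A_{ii}=-\sum_{j\ne i}A_{ij}$. Here $\chi$ is the average, $\Theta=I$ and
$\kappa=1$.
\item[2)] Directed networks that are sums of terms $(S-I)\otimes W(t)$, where
$S$ is the permutation matrix of a cycle and $W(t)\ge0$. Each term is normal,
and its eigenvalues satisfy $|\mu|\sin(\pi/n)\le-\operatorname{Re}\mu$. Thus
$\chi$ is the average, $\Theta=I$ and $\kappa=1/\sin(\pi/n)$.
\item[3)] The switched systems of \cite[Theorem 5.1]{W}, with
$F=[F_1,\dots,F_n]$ and $\Theta=\diag(F_1,\dots,F_n)$. The proof given there
shows that each of the finitely many modes has $B+B^T<0$. Hence
(\ref{sector}) holds with a common $\kappa$.
\item[4)] The constant matrices satisfying the conditions of
\cite[Theorem 2.1]{W}. Here $\Pi=\lim_{t\to\infty}e^{At}$ and $A$ is Hurwitz
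on $N(\Pi)$. Lyapunov's theorem gives $\Theta$ with $B+B^T<0$.
\end{enumerate}
\end{remark}

The next two lemmas hold for every locally integrable $\kappa$-sectorial
system (\ref{red}). The first describes the motion on an interval of small
total dissipation.

\begin{lemma}\label{window}
Let $H=\int_s^tL(\tau)\,d\tau$ satisfy $\tr H\le1$, and let $P=\Phi(t,s)$.
For all $p,q\in\R^d$ and $\tau\in[s,t]$,
\begin{align}
|p^T(P-I)q|&\le\kappa^2|p|_H|q|_H,\label{w1}\\
|\Phi(\tau,s)q-q|&\le\kappa D_P(q),\label{w2}\\
|q|_H&\le2\kappa\min\{D_P(q),D_{P^T}(q)\}.\label{w3}
\end{align}
\end{lemma}

\begin{proof}
Let $y(\tau)=\Phi(\tau,s)q$ and
$\varepsilon^2=\int_s^t|y|_L^2\,d\tau=\frac12D_P(q)^2$. Integrating
\[
\tfrac12\tfrac{d}{d\tau}|y-q|^2=-|y|_L^2-q^TMy
\]
and using (\ref{sector}), we get
$0\le-\varepsilon^2+\kappa|q|_H\varepsilon$. Hence
$\varepsilon\le\kappa|q|_H$. Since
$|p^T(P-I)q|=|\int_s^tp^TMy\,d\tau|\le\kappa|p|_H\varepsilon$, inequality
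(\ref{w1}) follows.

By (\ref{sector}), $|\dot y|\le\kappa(\tr L)^{1/2}|y|_L$. Therefore
$|y(\tau)-q|\le\kappa\varepsilon$, which gives (\ref{w2}). By Minkowski's
inequality,
\[
|q|_H\le\varepsilon+\Big(\int_s^t|y-q|_L^2\,d\tau\Big)^{1/2}
\le(1+\kappa)\varepsilon\le2\kappa D_P(q).
\]
Finally, $P^T$ is the transition matrix over $[s,t]$ of the system with
matrix $M(s+t-\tau)^T$. This system is $\kappa$-sectorial and has the same
$H$, so the last bound also holds with $P^T$ in place of $P$.
\end{proof}

For $1\le k\le d$, an interval $[s,t]$ is called \emph{$k$-halving} if
$\sigma_k(\Phi(t,s))\le\frac12$. In particular, on a $1$-halving interval the
$\Theta$-norm of the disagreement of every solution is at least halved. An
interval containing a $k$-halving interval is $k$-halving, by (S2) in the
Appendix. Let $h_k(s,t)$ be the largest number of $k$-halving subintervals of
$[s,t]$ with disjoint interiors.

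\begin{lemma}\label{halving}
\mbox{}
\begin{enumerate}
\item[1)] On a $k$-halving interval, $\int\tr L\ge\log2$. An interval on
which $\int\tr L\ge d\log2$ is $d$-halving.
\item[2)] $\sigma_k(\Phi(t,s))\le2^{-h_k(s,t)/k}$.
\item[3)] As $t\to\infty$, $\sigma_k(\Phi(t,0))\to0$ if and only if
$h_k(0,t)\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Liouville's formula, $\det\Phi(t,s)=\exp(-\int_s^t\tr L)$. All singular
values are at most $1$, so $\sigma_d^d\le\det\Phi\le\sigma_k$. This proves 1)
and shows that $h_k(s,t)$ is finite. Part 2) follows from (S4), and it gives
the ``if'' part of 3). Conversely, if $\sigma_k(\Phi(t,0))\to0$, then for each
fixed $s$
\[
\sigma_k(\Phi(t,s))\le\sigma_k(\Phi(t,0))\,\|\Phi(s,0)^{-1}\|\to0 .
\]
Thus a $k$-halving interval starts at every $s$.
\end{proof}

\section{DEFLATION OF THE DISSIPATION MATRIX}

In this section we lower the dimension of (\ref{red}) by one, and show that
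the numbers $1+h_k$ with $k<d$ change by at most a bounded factor.

\subsection{A Method to Obtain the Connectivity Functions}

The idea is to discard, at each time, the direction that has most recently
been damped. The remaining directions are carried along with as little
rotation as possible. Below, $e_1,e_2,\dots$ are the coordinate vectors.

\begin{method}\label{meth}
Let $L(t)\ge0$ be locally integrable and of order $d$. If $d=1$, put $V_1=1$
and $a_1=L$. Otherwise proceed as follows.
\begin{enumerate}
\item For $j=0,1,2,\dots$, let $t_j$ be the first time $t$ at which
$\int_0^t\tr L=j$, and let $t_j=\infty$ if there is none. Whenever
$t_{j+1}<\infty$, put
\[
H_j=\int_{t_j}^{t_{j+1}}L(t)\,dt .
\]
\item Start from $v_0=e_1$ and $U_0=[e_2,\dots,e_d]$. Whenever
$t_{j+1}<\infty$, choose a unit eigenvector $v_{j+1}$ of $H_j$ for its largest
eigenvalue, with $v_j^Tv_{j+1}\ge0$, and put
\begin{equation}\label{rot}
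U_{j+1}=U_j-\frac{(v_j+v_{j+1})\,v_{j+1}^TU_j}{1+v_j^Tv_{j+1}} .
\end{equation}
\item Let $U(t)=U_j$ on $[t_j,t_{j+1})$. The \emph{deflation} of $L$ is the
matrix of order $d-1$ given by
\[
L^\flat(t)=U(t)^TL(t)U(t).
\]
\item Put $L_d=L$ and $V_d=I$. For $k=d,\dots,2$, apply steps 1--3 to $L_k$,
denote the resulting frame by $U^{(k)}$, and put $L_{k-1}=L_k^\flat$ and
$V_{k-1}=V_kU^{(k)}$. The \emph{connectivity functions} are
\[
a_k(t)=\tr L_k(t)=\tr\big(V_k(t)^TL(t)V_k(t)\big),\qquad k=1,\dots,d .
\]
\end{enumerate}
\end{method}

On $v_j^\perp$, formula (\ref{rot}) is the rotation that takes $v_j$ to
$v_{j+1}$ in the plane of these two vectors and fixes the orthogonal
complement of that plane. Hence the columns of $U_j$ are an orthonormal basis
of $v_j^\perp$. Each $V_k(t)\in\R^{d\times k}$ has orthonormal columns, is
piecewise constant, and depends only on the values of $L$ before time $t$.
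Moreover,
\begin{equation}\label{order}
\lambda_{\min}(L(t))\le a_1(t)\le a_2(t)\le\dots\le a_d(t)=\tr L(t).
\end{equation}
Since $\tr H_j=1$, we also have
\begin{equation}\label{pivot}
|q|_{H_j}\le|q|,\qquad |v_{j+1}^Tq|\le\sqrt d\,|q|_{H_j}
\qquad\mbox{for all }q\in\R^d .
\end{equation}
The results below hold for every choice of eigenvectors in step 2.

\begin{remark}
If $L$ is constant with simple eigenvalues, the method removes the
eigenvectors in decreasing order of the eigenvalues, and
$a_1(t)=\lambda_{\min}(L)$ for large $t$. For an undirected network, $a_1$ is
then the algebraic connectivity and $EV_1$ is a Fiedler vector.
\end{remark}

\subsection{Deflation Preserves Contraction}

Let (\ref{red}) be any locally integrable $\kappa$-sectorial system of order
$d\ge2$. We compare it with the $1$-sectorial system
\begin{equation}\label{defl}
\dot\eta=-L^\flat(t)\eta,\qquad\eta\in\R^{d-1}.
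\end{equation}
Its transition matrices and halving numbers are denoted by $\Psi(t,s)$ and
$h_k^\flat(s,t)$. The constant in the following estimate does not depend on
the length of the time interval.

\begin{lemma}\label{key}
There is a constant $C_0=C_0(d,\kappa)$ with the following property. Let
$1\le i<l$ and $t_l<\infty$, and put
\[
P=\Phi(t_l,t_i),\qquad \hat P=\Phi(t_l,t_{i-1}),\qquad Q=\Psi(t_l,t_i).
\]
Then for all $p\in\R^d$ and $\eta\in\R^{d-1}$,
\begin{align}
|p^T(PU_i-U_lQ)\eta|&\le C_0\,D_{\hat P^T}(p)\,D_Q(\eta),\label{k1}\\
|v_i^TP^Tp|&\le C_0\,D_{\hat P^T}(p).\label{k2}
\end{align}
\end{lemma}

\begin{proof}
(a) We first treat one interval $[t_j,t_{j+1}]$. Let
$P_j=\Phi(t_{j+1},t_j)$ and $Q_j=\Psi(t_{j+1},t_j)$, and write
\begin{equation}\label{split}
\Delta_j=P_jU_j-U_{j+1}Q_j=(P_j-I)U_j+(U_j-U_{j+1})+U_{j+1}(I-Q_j).
\end{equation}
The integral of $L^\flat$ over this interval is $U_j^TH_jU_j$, whose trace is
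at most $1$. Thus Lemma \ref{window} applies to both systems. For $q\in\R^d$
and $\zeta\in\R^{d-1}$, put
\[
f=|q|_{H_j}+|v_j^Tq|,\qquad g=|U_j\zeta|_{H_j}.
\]
We estimate the three terms of $q^T\Delta_j\zeta$.

By (\ref{w1}), the first term is at most $\kappa^2fg$ in absolute value.

By (\ref{pivot}), $|(v_j+v_{j+1})^Tq|\le\sqrt d\,f$ and
$|v_{j+1}^TU_j\zeta|\le\sqrt d\,g$. The denominator in (\ref{rot}) is at
least $1$. Hence the second term is at most $dfg$, and also
\[
|(U_j-U_{j+1})^Tq|\le\sqrt d\,f .
\]

By (\ref{w1}) for system (\ref{defl}), the third term is at most
$|U_jU_{j+1}^Tq|_{H_j}\,g$. Since $U_jU_j^T=I-v_jv_j^T$,
\[
U_jU_{j+1}^Tq=q-v_jv_j^Tq-U_j(U_j-U_{j+1})^Tq ,
\]
so that $|U_jU_{j+1}^Tq|_{H_j}\le(1+\sqrt d)f$. Altogether,
\begin{equation}\label{onestep}
|q^T\Delta_j\zeta|\le(\kappa^2+3d)\,
\big(|q|_{H_j}+|v_j^Tq|\big)\,|U_j\zeta|_{H_j}.
\end{equation}

(b) Now let $p_j=\Phi(t_l,t_j)^Tp$ for $i-1\le j\le l$, and
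$\eta_j=\Psi(t_j,t_i)\eta$ for $i\le j\le l$. Then $p_j=P_j^Tp_{j+1}$ and
$\eta_{j+1}=Q_j\eta_j$, and therefore
\begin{equation}\label{tel}
p^T(PU_i-U_lQ)\eta
=p_i^TU_i\eta_i-p_l^TU_l\eta_l
=\sum_{j=i}^{l-1}p_{j+1}^T\Delta_j\eta_j .
\end{equation}
Put $\alpha_j=|p_{j+1}|_{H_j}$ and $\beta_j=|U_j\eta_j|_{H_j}$. By
(\ref{w3}),
\[
\alpha_j^2\le4\kappa^2(|p_{j+1}|^2-|p_j|^2),\qquad
\beta_j^2\le4(|\eta_j|^2-|\eta_{j+1}|^2).
\]
Summation gives
\begin{equation}\label{sums}
\sum_{j=i-1}^{l-1}\alpha_j^2\le4\kappa^2D_{\hat P^T}(p)^2,\qquad
\sum_{j=i}^{l-1}\beta_j^2\le4D_Q(\eta)^2 .
\end{equation}
For $i\le j<l$, inequality (\ref{pivot}) on the preceding interval gives
$|v_j^Tp_j|\le\sqrt d\,\alpha_{j-1}$. The case $j=i$ proves (\ref{k2}).
Furthermore, by (\ref{w1}),
\[
|v_j^T(p_j-p_{j+1})|=|p_{j+1}^T(P_j-I)v_j|\le\kappa^2\alpha_j .
\]
Hence (\ref{onestep}) yields
\[
|p_{j+1}^T\Delta_j\eta_j|\le
(\kappa^2+3d)\big((1+\kappa^2)\alpha_j+\sqrt d\,\alpha_{j-1}\big)\beta_j .
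\]
Inequality (\ref{k1}) follows from (\ref{tel}), (\ref{sums}) and the
Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{count}
There is a constant $C_1=C_1(d,\kappa)$ such that, for $1\le k\le d-1$ and
$0\le s\le t$,
\[
C_1^{-1}\big(1+h_k^\flat(s,t)\big)\le1+h_k(s,t)\le
C_1\big(1+h_k^\flat(s,t)\big).
\]
\end{lemma}

\begin{proof}
(a) Choose $\rho\in(0,1)$ such that $\sigma-2C_0\sqrt{1-\sigma^2}>\frac12$
for all $\sigma\in(\rho,1]$. In the notation of Lemma \ref{key}, we claim
that
\begin{equation}\label{impl}
\sigma_k(P)\le\tfrac12\ \Rightarrow\ \sigma_k(Q)\le\rho,\qquad
\sigma_k(Q)\le\tfrac12\ \Rightarrow\ \sigma_k(\hat P)\le\rho .
\end{equation}

Suppose that $\sigma=\sigma_k(Q)>\rho$. By (S1), $|Q\eta|\ge\sigma$ for all
unit vectors $\eta$ in some $k$-dimensional subspace. For these vectors,
(\ref{k1}) and $D_{\hat P^T}(p)\le|p|$ give
\[
|PU_i\eta|\ge\sigma-C_0\sqrt{1-\sigma^2}>\tfrac12 .
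\]
Thus $\sigma_k(P)>\frac12$.

Suppose next that $\sigma=\sigma_k(\hat P)>\rho$. Then
$|P^Tp|\ge|\hat P^Tp|\ge\sigma$ for all unit vectors $p$ in some
$k$-dimensional subspace. For these vectors, (\ref{k1}), (\ref{k2}) and
$D_Q(\eta)\le|\eta|$ give
\begin{align*}
|Q^TU_l^Tp|&\ge|U_i^TP^Tp|-C_0\sqrt{1-\sigma^2}\\
&\ge|P^Tp|-|v_i^TP^Tp|-C_0\sqrt{1-\sigma^2}
\ge\sigma-2C_0\sqrt{1-\sigma^2}>\tfrac12 .
\end{align*}
Thus $\sigma_k(Q)>\frac12$, and (\ref{impl}) is proved.

(b) Let $J_1,\dots,J_6$ be $k$-halving intervals of one of the two systems,
with disjoint interiors and in increasing order. Let $J$ be their convex
hull. By Lemma \ref{halving} and $\tr L^\flat\le\tr L$, the integral of
$\tr L$ over each $J_r$ is at least $\log2$. As $3\log2>2$, the convex hull
of $J_1,J_2,J_3$ contains two consecutive points $t_{i-1},t_i$. As
$2\log2>1$, the convex hull of $J_5,J_6$ contains a point $t_l$. Hence
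\[
J_4\subset[t_i,t_l]\subset[t_{i-1},t_l]\subset J .
\]
By (\ref{impl}) and (S2), the transition matrix of the other system over $J$
has $\sigma_k\le\rho$.

Choose an integer $b$ with $\rho^b\le2^{-d}$. By (S4), the convex hull of
$6b$ successive $k$-halving intervals of one system is a $k$-halving interval
of the other. Therefore $h_k^\flat\ge\lfloor h_k/(6b)\rfloor$ and
$h_k\ge\lfloor h_k^\flat/(6b)\rfloor$. We may take $C_1=6b$.
\end{proof}

\section{CONSENSUS PROBLEM UNDER TIME-VARYING COUPLING}

We return to system (\ref{net}). In this section $V_k$ and $a_k$ are obtained
by applying Method \ref{meth} to its dissipation matrix. By the
\emph{system of level $k$} we mean (\ref{red}) if $k=d$, and
$\dot\eta=-L_k(t)\eta$ if $k<d$.

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{main}
Let $A(t)$ be locally integrable and satisfy (A1) and (A2). Then system
(\ref{net}) solves the $\chi$-consensus problem if and only if
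\begin{equation}\label{crit}
\int_0^\infty a_1(t)\,dt=\infty .
\end{equation}
Moreover, there are constants $C,c>0$, depending only on $d$ and $\kappa$,
such that for $1\le k\le d$ and $0\le s\le t$,
\begin{equation}\label{two}
\frac1C\Big(1+\int_s^ta_k\Big)\le1+h_k(s,t)\le C\Big(1+\int_s^ta_k\Big)
\end{equation}
and
\begin{equation}\label{rate}
\sigma_k(\Phi(t,s))\le2\exp\Big(-c\int_s^ta_k\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $h$ be the number $h_k(s,t)$ computed for the system of level $k$. That
system has order $k$, and its dissipation matrix has trace $a_k$. By part 1)
of Lemma \ref{halving},
\[
\Big\lfloor\frac1{k\log2}\int_s^ta_k\Big\rfloor\le h\le
\frac1{\log2}\int_s^ta_k .
\]
We pass from level $k$ to level $d$ by $d-k$ applications of Lemma
\ref{count}. This proves (\ref{two}). Inequality (\ref{rate}) follows from
(\ref{two}) and part 2) of Lemma \ref{halving}, with $c=(\log2)/(Cd)$.

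{\it Necessity}. If the system solves the $\chi$-consensus problem, then
$\sigma_1(\Phi(t,0))\to0$. By part 3) of Lemma \ref{halving},
$h_1(0,t)\to\infty$, and the right inequality in (\ref{two}) gives
(\ref{crit}).

{\it Sufficiency}. By (\ref{crit}) and (\ref{rate}), $\Phi(t,0)\to0$. The
conclusion follows from (\ref{xy}).
\end{proof}

\begin{corollary}
Let $\phi:[0,\infty)\to\R^d$ be locally square integrable, and apply Method
\ref{meth} to $L=\phi\phi^T$. The zero solution of $\dot y=-\phi\phi^Ty$ is
globally asymptotically stable if and only if
$\int_0^\infty(\phi(t)^TV_1(t))^2dt=\infty$.
\end{corollary}

\begin{proof}
Take $n=1$, $m=d$, $F=0$, $\Theta=E=I$ and $K=0$ in Theorem \ref{main}.
Lyapunov stability holds because $|y|$ does not increase.
\end{proof}

\begin{remark}
In cases 3) and 4) of Remark \ref{classes}, $\lambda_{\min}(L(t))$ is bounded
below by a positive constant. By (\ref{order}), condition (\ref{crit}) then
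holds automatically. Thus \cite[Theorem 5.1]{W} is a special case of Theorem
\ref{main}. In general $L(t)$ may be singular at every instant, and it may
take infinitely many values.
\end{remark}

\begin{remark}
Unlike (\ref{two}), inequality (\ref{rate}) has no converse. Let $d=2$, let
$T$ be a positive integer, and let $-M=L$ equal $e_1e_1^T$ on $[0,T)$ and
$e_2e_2^T$ on $[T,2T)$. Then $\int_0^{2T}a_1=1$, whereas
$\|\Phi(2T,0)\|=e^{-T}$.
\end{remark}

\subsection{The Structure of the Remaining Disagreement}

The other connectivity functions describe what happens when consensus fails.
Let $\nu$ be the number of indices $k$ with $\int_0^\infty a_k<\infty$. By
(\ref{order}) these indices are $1,\dots,\nu$, and (\ref{crit}) means that
$\nu=0$.

\begin{theorem}\label{asym}
Let $A(t)$ be locally integrable and satisfy (A1) and (A2), and let
$\nu\ge1$. There is a constant matrix $\Gamma\in\R^{\nu\times mn}$ of rank
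$\nu$ such that every solution of (\ref{net}) satisfies
\[
x(t)=\one\otimes\chi(x(0))+EZ(t)V_\nu(t)\,\Gamma x(0)+o(1),
\qquad t\to\infty .
\]
\end{theorem}

\begin{proof}
(a) Let $\nu<k\le d$, let $\eta$ be a solution of level $k-1$, and write
$U=U^{(k)}$. We show that there is a solution $y$ of level $k$ with
\begin{equation}\label{lift}
y(t)-U(t)\eta(t)\to0 .
\end{equation}
Since $\int_0^\infty a_k=\infty$, all the times $t_j$ associated with $L_k$
are finite. For $i\ge1$, let $y^i$ be the solution of level $k$ on
$[0,\infty)$ with $y^i(t_i)=U_i\eta(t_i)$. Put
$\varepsilon_i^2=|\eta(t_i)|^2-\lim_{t\to\infty}|\eta(t)|^2$, so that
$\varepsilon_i\to0$. By (\ref{k1}),
\begin{equation}\label{near}
|y^i(t_l)-U_l\eta(t_l)|\le C_0\varepsilon_i\qquad\mbox{for all }l>i .
\end{equation}
The formula $\|y\|_*=\lim_{t\to\infty}|y(t)|$ defines a seminorm on the space
of solutions of level $k$. By (\ref{near}),
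$\|y^i-y^{i'}\|_*\le C_0(\varepsilon_i+\varepsilon_{i'})$. The space is
finite-dimensional, so there is a solution $y$ with $\|y-y^i\|_*\to0$. For
every $i$,
\[
\limsup_{l\to\infty}|y(t_l)-U_l\eta(t_l)|\le\|y-y^i\|_*+C_0\varepsilon_i ,
\]
and hence the left side is zero. The norms $|y(t)|$ and $|\eta(t)|$ converge.
By (\ref{w2}), the oscillations of $y$ and $\eta$ on $[t_l,t_{l+1}]$
therefore tend to zero. This proves (\ref{lift}).

(b) By (\ref{sector}), the matrix of the system of level $\nu$ has norm at
most $\kappa a_\nu$, which is integrable. Its transition matrix from time $0$
thus converges, and the limit has determinant $\exp(-\int_0^\infty a_\nu)>0$.
Hence each coordinate vector $e_r\in\R^\nu$ is the limit of a solution of
level $\nu$. Applying (a) for $k=\nu+1,\dots,d$, we obtain solutions
$y_1,\dots,y_\nu$ of (\ref{red}) with $y_r(t)-V_\nu(t)e_r\to0$. The columns
of $V_\nu$ are orthonormal, so no nontrivial combination of these solutions
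tends to zero.

(c) The matrices $\Phi(t,0)^T\Phi(t,0)$ decrease to a limit. By (\ref{two})
and Lemma \ref{halving}, $\sigma_k(\Phi(t,0))\to0$ exactly for $k>\nu$, so
the limit has rank $\nu$. The solutions of (\ref{red}) that tend to zero
therefore form a space of dimension $d-\nu$. By (b), this space is
complementary to the span of $y_1,\dots,y_\nu$. Consequently every solution
has the form $y(t)=V_\nu(t)\gamma+o(1)$, where the map $y(0)\mapsto\gamma$ is
linear and onto $\R^\nu$. The map
$x(0)\mapsto y(0)=E^T\Theta(I-\Pi)x(0)$ is onto $\R^d$. The theorem now
follows from (\ref{xy}).
\end{proof}

Since $E$ is injective and $ZV_\nu$ has orthonormal columns, we obtain the
following consequence.

\begin{corollary}
Under the assumptions of Theorem \ref{asym}, the initial states for which
$x(t)\to\one\otimes\chi(x(0))$ form a subspace of codimension $\nu$. All
solutions of (\ref{net}) converge if and only if $Z(t)V_\nu(t)$ converges.
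\end{corollary}

\subsection{The Case of $d=2$}

For a planar disagreement space, the frames can be eliminated from the
criterion.

\begin{theorem}\label{planar}
Under the assumptions of Theorem \ref{main}, let $d=2$. System (\ref{net})
solves the $\chi$-consensus problem if and only if
$\int_0^\infty\tr L=\infty$ and
\[
\sum_{j=1}^\infty\lambda_{\min}\Big(\int_{t_{j-1}}^{t_{j+1}}L(t)\,dt\Big)
=\infty .
\]
\end{theorem}

\begin{proof}
The condition $\int_0^\infty\tr L=\infty$ is necessary by (\ref{order}) and
Theorem \ref{main}, so we assume it. Put
\[
\mu_j=\lambda_{\min}(H_{j-1}+H_j),\qquad
b_j=\int_{t_j}^{t_{j+1}}a_1=U_j^TH_jU_j .
\]
For $j\ge1$, the vector $U_j$ is a unit eigenvector of $H_{j-1}$ for its
smallest eigenvalue. Hence
$\mu_j\le\lambda_{\min}(H_{j-1})+b_j\le b_{j-1}+b_j$.

Conversely, let $q$ be a unit eigenvector for $\mu_j$ with $q^TU_j\ge0$. By
(\ref{pivot}), $|q-U_j|^2\le2(v_j^Tq)^2\le4\mu_j$. Hence
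$\sqrt{b_j}\le|q|_{H_j}+|q-U_j|\le3\sqrt{\mu_j}$. The series $\sum\mu_j$ and
$\sum b_j$ thus diverge together, and Theorem \ref{main} applies.
\end{proof}

\begin{example}
Let two agents in $\R^2$ be joined by the weight
$A_{12}=A_{21}=\frac12\phi\phi^T$, where
$\phi=[\cos\theta,\sin\theta]^T$ and $\theta(t)$ is measurable. With
$y=(x_1-x_2)/\sqrt2$ we have $L=\phi\phi^T$ and $t_j=j$. The largest
eigenvalue of $H_{j-1}+H_j$ lies in $[1,2]$, so $\mu_j$ may be replaced by
the determinant. Thus average consensus is reached if and only if
\[
\sum_{j=1}^\infty\int_{j-1}^{j+1}\!\!\int_{j-1}^{j+1}
\sin^2\big(\theta(s)-\theta(\tau)\big)\,ds\,d\tau=\infty .
\]
For $\theta(t)=t^\beta$ with $0<\beta<1$, the terms are of order
$j^{2\beta-2}$, and the condition is $\beta\ge\frac12$.
\end{example}

\section{LIMITS OF EIGENVALUE CONDITIONS}

One may hope to replace (\ref{crit}) in every dimension by a condition on the
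size of the eigenvalues of the matrices $\int_s^tL$, as in Theorem
\ref{planar}. We show that this is impossible for $d\ge3$, even if all
intervals $[s,t]$ are used. The reason is that the rotations (\ref{rot})
accumulate along closed loops. Below, $\lambda_k$ denotes the $k$th smallest
eigenvalue.

\begin{theorem}\label{nogo}
Let $d\ge3$ and $\varepsilon>0$. There are bounded piecewise constant
functions $L(t)\ge0$ and $\tilde L(t)\ge0$ of order $d$, of rank one if
$d=3$, such that
\[
\frac1{1+\varepsilon}\,\lambda_k\Big(\int_s^tL\Big)\le
\lambda_k\Big(\int_s^t\tilde L\Big)\le
(1+\varepsilon)\,\lambda_k\Big(\int_s^tL\Big)
\]
for all $k$ and all $0\le s<t$, and such that two agents joined by the weight
$L/2$ solve the average consensus problem, whereas two agents joined by the
weight $\tilde L/2$ do not.
\end{theorem}

\begin{proof}
We give the construction for $d=3$. For $d>3$, append the block $I_{d-3}$ to
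both functions. The disagreement systems are $\dot y=-Ly$ and
$\dot y=-\tilde Ly$.

(a) {\it Construction}. Fix an integer $\ell\ge2$. Consider the closed path
on the unit sphere formed by the five quarter circles
\[
e_1\to e_2\to e_3\to-e_1\to-e_2\to e_1 .
\]
The time axis is divided into loop $1$, pulse $1$, loop $2$, pulse $2$, and
so on. In loop $r$, each quarter circle is cut into $\ell r^2$ equal arcs.
The terminal points $\phi$ of these arcs are taken in order, and for each of
them $L=\tilde L=\phi\phi^T$ during one unit of time.

Each pulse lasts one unit of time. During its first two thirds,
$L=\tilde L=e_1e_1^T$. Let $w_\pm=(e_2\pm e_3)/\sqrt2$. During the last third
of pulse $r$, put $L=w_+w_+^T$, and put $\tilde L=w_+w_+^T$ for even $r$ and
$\tilde L=w_-w_-^T$ for odd $r$.

(b) {\it Consensus}. We deflate once. For both functions $t_j=j$. The vectors
$v_j$ follow the points $\phi$ and remain at $e_1$ across the pulses, so the
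frames $U_j$ are the same for $L$ and $\tilde L$. The product $\Omega$ of the
five quarter turns in a loop satisfies
\[
\Omega e_1=e_1,\qquad\Omega e_2=-e_3,\qquad\Omega e_3=e_2 .
\]
It interchanges the lines spanned by $w_+$ and $w_-$. During pulse $r$ the
frame is $\Omega^rU_0$.

The integral of the trace of either deflation over all loops equals
\[
\sum_{r=1}^\infty5\ell r^2\sin^2\frac{\pi}{2\ell r^2}<\infty .
\]
On the first two thirds of a pulse the deflations vanish. On the last third
each is the orthogonal projector onto a line of $\R^2$. For $L$ this line
alternates between two orthogonal positions, and for $\tilde L$ it is always
the same.

Let $\Psi^0$ be the transition matrix obtained by setting the deflation equal
to zero on the loops. As $t\to\infty$, $\|\Psi^0(t,s)\|$ tends to $0$ for $L$
and remains equal to $1$ for $\tilde L$. Both $\Psi$ and $\Psi^0$ are
contractions. Variation of constants and the convergence of the series above
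therefore give $\|\Psi(t,s)-\Psi^0(t,s)\|\le\frac14$ for all $t\ge s$, once
$s$ is large. Hence $h_1^\flat(0,t)$ is unbounded for $L$ and bounded for
$\tilde L$. By Lemmas \ref{count} and \ref{halving}, the first network solves
the average consensus problem and the second does not.

(c) {\it Eigenvalues}. Let $G$ and $\tilde G$ be the integrals of $L$ and
$\tilde L$ over an interval $J$. The two quarter circles adjacent to a pulse
lie in the plane $e_3^\perp$.

Suppose first that $J$ is contained in the time occupied by one pulse and its
two adjacent quarter circles. Then $\tilde G=G$ or $\tilde G=SGS$ with
$S=\diag(1,1,-1)$. The eigenvalues coincide.

In the remaining case, for each pulse that $J$ meets, $J$ contains the whole
of an adjacent quarter circle. These quarter circles are distinct for
distinct pulses. Each contributes at least $c_0\ell(q_1^2+q_2^2)$ to
$q^TGq$, where $c_0>0$ is an absolute constant. Let $\tau$ be the time that
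$J$ spends in the last thirds of pulses. It is at most the number of pulses
met. Let $\bar G$ be the integral over $J$ obtained when $w_\pm w_\pm^T$ is
replaced on those last thirds by $\frac12(e_2e_2^T+e_3e_3^T)$. Then
\[
q^T\bar Gq\ge c_0\ell\tau q_2^2+\tfrac12\tau q_3^2
\ge\sqrt{2c_0\ell}\;\tau|q_2q_3| ,
\]
while $|q^T(G-\bar G)q|$ and $|q^T(\tilde G-\bar G)q|$ are at most
$\tau|q_2q_3|$. With $\omega=(2c_0\ell)^{-1/2}$, both $G$ and $\tilde G$
therefore lie between $(1-\omega)\bar G$ and $(1+\omega)\bar G$. For large
$\ell$, the min--max principle gives the asserted inequalities.
\end{proof}

\section{CONCLUSIONS}

For locally integrable linear networks with a common consensus function and a
common non-strict quadratic Lyapunov function, consensus has been shown to be
equivalent to the divergence of one integral. The integrand is obtained by
$d-1$ deflations of the dissipation matrix. The same procedure counts the
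halving intervals up to constants and describes the remaining disagreement
when consensus fails. For $d=2$ the criterion becomes a series of eigenvalues,
whereas for $d\ge3$ eigenvalues known up to a bounded factor do not suffice.
If the coupling is not sectorial, the orthogonal matrix $Z(t)$ has to be
computed first. Networks that violate (A1) or (A2) are not covered, and the
dependence of the constants on $d$ has not been optimized.

\section{APPENDIX: FACTS ON SINGULAR VALUES}

Properties (S1)--(S3) are standard and can be found in \cite[Chapter 3]{HJ}.
\begin{enumerate}
\item[(S1)] $\sigma_k(X)=\sigma_k(X^T)$, and $\sigma_k(X)$ is the maximum of
$\min\{|Xq|:q\in\mathcal V,\ |q|=1\}$ over all $k$-dimensional subspaces
$\mathcal V$.
\item[(S2)] $\sigma_k(YXY')\le\|Y\|\,\sigma_k(X)\,\|Y'\|$.
\item[(S3)] $\prod_{r=1}^k\sigma_r(XY)\le
\prod_{r=1}^k\sigma_r(X)\sigma_r(Y)$.
\item[(S4)] If $X$ is a product of square contractions, at least $b$ of which
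have $\sigma_k\le\rho$, then $\sigma_k(X)\le\rho^{b/k}$.
\end{enumerate}
The last property follows from (S3), because
$\sigma_k(X)^k\le\prod_{r=1}^k\sigma_r(X)\le\rho^b$.

\begin{thebibliography}{99}

\bibitem{OM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks
of agents with switching topology and time-delays, {\it IEEE Trans. Automat.
Control}, vol. 49, 2004.

\bibitem{CZZ} L. Cao, Y. Zheng and Q. Zhou, A necessary and sufficient
condition for consensus of continuous-time agents over undirected
time-varying networks, {\it IEEE Trans. Automat. Control}, vol. 56, 2011.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of
type-symmetric and cut-balanced consensus seeking systems, {\it IEEE Trans.
Automat. Control}, vol. 58, 2013.

\bibitem{W} L. Wang, H. Shi, F. Xiao and A. Wang, Algebraic characterizations
of consensus problems for networked dynamic systems, arXiv:math/0502339,
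2005.

\bibitem{Tr} M. H. Trinh, C. V. Nguyen, Y.-H. Lim and H.-S. Ahn,
Matrix-weighted consensus and its applications, {\it Automatica}, vol. 89,
2018.

\bibitem{P1} L. Pan, H. Shao, M. Mesbahi, Y. Xi and D. Li, Consensus on
matrix-weighted time-varying networks, arXiv:2001.11179, 2020.

\bibitem{P2} L. Pan, H. Shao, M. Mesbahi, D. Li and Y. Xi, Cluster consensus
on matrix-weighted switching networks, arXiv:2107.09292, 2021.

\bibitem{BJ} M. Balde and P. Jouan, Geometry of the limit sets of linear
switched systems, arXiv:1004.5302, 2010.

\bibitem{MN} A. P. Morgan and K. S. Narendra, On the uniform asymptotic
stability of certain linear nonautonomous differential equations, {\it SIAM
J. Control Optim.}, vol. 15, 1977.

\bibitem{AS} D. Aeyels and R. Sepulchre, On the convergence of a time-variant
linear differential equation arising in identification, {\it Kybernetika},
vol. 30, 1994.

\bibitem{BO} N. Barabanov and R. Ortega, On global asymptotic stability of
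$\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting,
{\it Systems Control Lett.}, vol. 109, 2017.

\bibitem{Pr} L. Praly, Convergence of the gradient algorithm for linear
regression models in the continuous and discrete time cases, research report,
MINES ParisTech, 2017.

\bibitem{HKT} L. Hatvani, T. Krisztin and V. Totik, A necessary and
sufficient condition for the asymptotic stability of the damped oscillator,
{\it J. Differential Equations}, vol. 119, 1995.

\bibitem{DK} C. Davis and W. M. Kahan, The rotation of eigenvectors by a
perturbation. III, {\it SIAM J. Numer. Anal.}, vol. 7, 1970.

\bibitem{K1} T. Kato, On the adiabatic theorem of quantum mechanics,
{\it J. Phys. Soc. Japan}, vol. 5, 1950.

\bibitem{K2} T. Kato, Wave operators and similarity for some non-selfadjoint
operators, {\it Math. Ann.}, vol. 162, 1966.

\bibitem{Be} M. V. Berry, Quantal phase factors accompanying adiabatic
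changes, {\it Proc. Roy. Soc. London Ser. A}, vol. 392, 1984.

\bibitem{HJ} R. A. Horn and C. R. Johnson, {\it Topics in Matrix Analysis},
Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
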